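# The Shape of the Set of Fitting Boolean Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *version space* of a collection of labeled examples is the set of all conjunctive queries (CQs) that fit it, taken up to equivalence and ordered by containment. We classify the version spaces of Boolean CQs over arbitrary relational schemas. If every fitting CQ is equivalent to a Berge-acyclic one, the version space embeds into a finite power of $\mathbb N\cup\{\infty\}$ and has a decidable first-order theory. Otherwise it contains every countable partial order, and its theory is equivalent to true arithmetic. Recognizing the first case is NExpTime-complete, and so is deciding finiteness. We obtain the corresponding dichotomy for all intervals of the homomorphism order of finite relational structures. For unions of Boolean CQs, the fitting queries are either well-quasi-ordered or contain every countable partial order. In contrast to these classifications, it is undecidable whether every two fitting Boolean CQs have a common fitting generalization. This holds already for one binary relation, no positive examples, and one negative example with tree duality.

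## 1 Introduction

Examples rarely determine a specification. The hypotheses that remain consistent with them form the *version space* [15], and its structure governs what can still be inferred. For conjunctive queries (CQs), ten Cate, Dalmau, Funk and Lutz [3] characterized the extremal elements of the version space, and the case where it has a single element. They also observed that it can be infinite, and that most-general elements need not exist.

In this paper we study the version space as a whole. We consider Boolean queries throughout.

**Example 1.1.** Take the positive example $\{P(a),R(a,b),Q(b)\}$. For odd $n$, let $z_n$ be the CQ that asks for a path of length $n$ from a $P$-value to a $Q$-value, using $R$ alternately forward and backward.

1. If the negative example is the canonical instance of $z_5$, the fitting CQs are $z_1$ and $z_3$.
2. If it is $\{P(a),R(a,c),R(d,b),Q(b)\}$, they form the chain $z_1\subsetneq z_3\subsetneq z_5\subsetneq\cdots$.
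3. Keep the last negative example and lengthen the positive one to $\{P(a),R(a,b),R(b,c),Q(c)\}$. Now every countable partial order embeds into the fitting CQs.

Our first contribution shows that these three behaviors are representative. Call a version space *tame* if every fitting CQ is equivalent to a Berge-acyclic one, and *wild* otherwise. Table 1 shows the gap between the two cases. In particular, one infinite antichain of fitting CQs forces every countable partial order to occur. The same dichotomy holds for every interval of the homomorphism order, with acyclicity taken relative to the lower end of the interval.

| | Order | VC dimension | First-order theory |
|---|---|---|---|
| Tame (Thm 3.4) | embeds into some $(\mathbb N\cup\{\infty\})^m$ | finite | decidable |
| Wild (Thms 3.6, 3.7) | contains all countable partial orders | infinite | equivalent to true arithmetic |

*Table 1. Version spaces of Boolean CQs, and intervals.*

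Our second contribution makes the classification effective. Tameness and finiteness of a version space are both NExpTime-complete (Theorem 3.10). For unions of Boolean CQs (UCQs), we obtain a decidable trichotomy (Theorem 4.1).

Our third contribution concerns a question raised in [3]: what can replace a most-general fitting query when there is none? In Example 1.1(2) there is one *in the limit*, namely a chain of fitting CQs that eventually contains each fitting CQ. We show that the existence of such a chain is undecidable (Theorem 3.12), although the existence problems studied in [3] are all decidable.

### Related Work

Nešetřil and Tardif [17] characterized the two-element intervals of the homomorphism order for all schemas. Fiala, Hubička, Long and Nešetřil [7] proved that every nontrivial interval of undirected graphs, except $[K_1,K_2]$, contains all countable partial orders. Similar results are known for intervals of digraphs whose upper end is a connected core with a cycle, and for intervals of oriented trees above a known exceptional chain [11, 12].

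Our proof of Theorem 3.6 uses two ideas from this work: sparse incomparability, and the splitting of a countable order along an enumeration. The coding of arithmetic by antichains follows the method of Slaman and Woodin [18]. Kudinov and Selivanov [13] proved undecidability for a homomorphism order of labeled forests. We are not aware of an earlier description of the non-universal intervals for general schemas.

Without positive examples and with a single negative example $K$, a most-general fitting CQ exists in the limit exactly when some CQ fits and $K$ is *multiplicative*. This notion comes from Hedetniemi's conjecture; see [20] for a survey and [4] for recent work on digraphs. Theorem 3.12 concerns multiplicativity among digraphs. This differs from multiplicativity among undirected graphs: the triangle has the latter property [5] but not the former [21].

## 2 Preliminaries

### 2.1 Basic Concepts

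A *schema* is a finite set of relation symbols of positive arity. An *instance* $X$ is a finite, possibly empty, set of facts. We write $|X|$ for its number of facts and $\mathrm{adom}(X)$ for its set of values.

We write $X\le Y$, and say that $X$ is *below* $Y$, if there is a homomorphism from $X$ to $Y$. The symbols $<$ and $\equiv$ have the induced meanings. Instances are considered up to $\equiv$ unless their facts are being discussed. Disjoint union $\sqcup$ and direct product $\times$ are the join and meet of this order.

We identify a Boolean CQ with its canonical instance. The query $X$ holds in $Y$ if $X\le Y$, and query containment is the reverse of $\le$. A query *fits* $E=(E^+,E^-)$ if it holds in all instances in $E^+$ and in none in $E^-$.

The *incidence graph* of an instance joins each fact to each of its values, with one edge per occurrence. An instance is *connected*, a *forest*, or a *tree* if this multigraph is. Connected instances are nonempty. An instance is *acyclic* if its core is a forest, and *cyclic* otherwise. It has *girth greater than $n$* if every set of at most $n$ of its facts is a forest.

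A connected instance below $X\sqcup Y$ is below $X$ or below $Y$. The connected components of the core of $X$ are its *core components*. They are exactly the maximal connected instances below $X$.

### 2.2 Structure of the Homomorphism Order

**Theorem 2.1** (sparse incomparability [16], [6, Theorem 5])**.** *If $X\not\le Y$, then for every $n$ there is $X'\le X$ of girth greater than $n$ with $X'\not\le Y$.*

**Lemma 2.2.** *For all $X$ and $n$ there is $\hat X\le X$ of girth greater than $n$ such that every forest below $X$ is below $\hat X$.*

*Proof.* Free groups are residually finite, so the incidence graph of $X$ has finite covers of arbitrarily large girth. Such a cover is the incidence graph of an instance, and homomorphisms from forests lift to it. ∎

Let $T$ be a core tree. Its *frontier* $F(T)$ uses as values the pairs $(v,f)$, where $v$ occurs in the fact $f$ of $T$. These pairs are the *replicas* of $v$. For each fact $f=R(v_1,\dots,v_r)$ of $T$, the frontier contains all facts
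$$R((v_1,f_1),\dots,(v_r,f_r))\quad\text{with } f_i\ne f\text{ for some } i.$$
We call them the *copies* of $f$.

**Theorem 2.3** ([17, 2])**.** *For every core tree $T$ and instance $X$, we have $X<T$ if and only if $X\le F(T)$.*

### 2.3 Spaces

To treat version spaces and intervals together, we define a *space* to be a set
$$V(A,B,\mathcal D)=\{X\mid A\le X\le B,\ X\not\le D\text{ for all }D\in\mathcal D\},$$
where $A\le B$ and $\mathcal D$ is finite. Intervals are the spaces with $\mathcal D=\emptyset$. The version space of $E$ is $V(\emptyset,\prod E^+,E^-)$, where the empty product consists of all facts over one value. If $X$ belongs to a space and $X\le X'\le B$, then so does $X'$.

A space is *wild* if some member has a cyclic core component that is not below $A$. Otherwise it is *tame*. For version spaces, this agrees with the introduction. A partial order is *universal* if every countable partial order embeds into it.

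## 3 The Case of Conjunctive Queries

### 3.1 Trees with Acyclic Frontiers

A *star* is a tree in which one value occurs in every fact. Over a given schema there are finitely many stars up to equivalence.

A *zigzag* of length $n\ge1$ consists of the following facts:

- a path $v_0,\dots,v_n$ that uses one binary relation alternately forward and backward;
- two *end facts*, of any relations, containing $v_0$ and $v_n$ respectively and otherwise distinct fresh values.

Lengthening the path by two gives another zigzag of the same *family*. We write $Z_n$ for the member of length $n$ of a given family, so $Z_{n+2}\le Z_n$. Up to isomorphism, the zigzags are partitioned into finitely many families.

An end fact and the adjacent path fact form an *end star*. The two end stars depend only on the family. Every proper connected subinstance of a zigzag folds into an end star.

**Proposition 3.1.** *Let $T$ be a core tree that is not a star. Then $F(T)$ is connected, and the following are equivalent:*

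1. *$F(T)$ is acyclic;*
2. *$T$ is a zigzag.*

*Moreover, if $T=Z_n$ then $F(T)\equiv Z_{n+2}$.*

*Proof.* Call a value *inner* if it occurs in at least two facts. Call a fact a *link* if it contains at least two inner values. Since $T$ is not a star, it has a link, and every inner value lies in a link.

Let $g$ be a link with inner values $v,w$. Choose facts $f,f'\ne g$ containing $v$ and $w$, respectively. Every replica of a value of $g$ shares a copy of $g$ with $(v,f)$ or with $(w,f')$, and these two also share a copy. The links connect all inner values, and every fact contains an inner value. Hence $F(T)$ is connected.

(1 ⇒ 2). Let $h$ map $F(T)$ to an equivalent forest $T'$. Then $T\not\le T'$.

We claim that $h$ is injective on the replicas of each inner value $v$. Suppose $h(v,f)=h(v,f')$ with $f\ne f'$. Send $v$ to this value. Send each $w\ne v$ to $h(w,f_w)$, where $f_w$ is the first fact on the path from $w$ to $v$. A fact containing $v$ is preserved, because it differs from $f$ or from $f'$. Any other fact $g$ is preserved, because its value $w$ nearest to $v$ has $f_w\ne g$. So $T\le T'$, a contradiction.

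Now fix two replicas of an inner value $v$, with images $x\ne x'$. Let $g$ be a link containing $v$, let $w\neq v$ be an inner value of $g$, and let $g'\ne g$ contain $w$. Using $(w,g')$, we obtain two copies of $g$ that differ only in the replica of $v$. Their images in $T'$ differ only in having $x$ or $x'$.

Since $T'$ is a forest, $g$ is binary, and these two images form the unique path from $x$ to $x'$. Thus the relation of $g$, the position of $v$ in $g$, and the value $h(w,g')$ do not depend on the choice of $g$ and $g'$. By the claim, $w$ occurs in just one fact besides $g$.

Consequently, all links are binary, and every inner value occurs in exactly two facts. Two links that share a value use the same relation and have that value in the same position. So $T$ is a zigzag.

(2 ⇒ 1). Let $T=Z_n$. Write $v_t^+$ for the replica $(v_t,f)$ where $f$ is the fact following $v_t$, and $v_t^-$ for the other replica. The end facts are copied at $v_0^+$ and $v_n^-$. The fact between $v_t$ and $v_{t+1}$ is copied on all pairs of replicas except $v_t^+,v_{t+1}^-$.

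The map $v_t^+\mapsto v_t$, $v_t^-\mapsto v_{t+2}$ gives $F(T)\le Z_{n+2}$. The path $v_0^+,v_1^+,v_0^-,v_1^-,\dots,v_n^-$ gives the converse. ∎

**Lemma 3.2.** *Fix a family of zigzags.*

1. *A connected $C\le Z_n$ is below an end star, or is equivalent to a core $Z_m$ with $n\le m\le|C|$.*
2. *If $Z_n\le Y$ and $n>2|\mathrm{adom}(Y)|$, then $Z_{n-2}\le Y$.*

*Proof.* (1) Suppose $C$ is below neither end star. Then every homomorphism from $C$ to a member $Z_m$ covers all its facts, so $m\le|C|$. Take the largest $m$ with $C\le Z_m$. The instance $Z_m$ is a core, as otherwise it would be below an end star. If $C<Z_m$, then $C\le F(Z_m)\equiv Z_{m+2}$, contrary to the choice of $m$.

(2) Two of $v_1,\dots,v_n$ with indices of equal parity have the same image in $Y$. Cut out the path between them. The resulting zigzag maps to $Y$, and $Z_{n-2}$ maps to it. ∎

Let $\mathcal K(B)$ be the least set of connected instances, up to equivalence, that contains:

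- the core components of $B$;
- all stars below $B$;
- the components of $F(T)$, for every core tree $T$ in the set.

By Proposition 3.1, the frontier of a non-star is cyclic or equivalent to a zigzag. So *$\mathcal K(B)$ is finite apart from core zigzags*. Its other members are the initial ones, components of frontiers of stars, and cyclic frontiers of trees among these.

**Proposition 3.3.** *For every connected $C\le B$ there is $M\in\mathcal K(B)$ with $C\le M$ such that $M\equiv C$ or $M$ is cyclic.*

*Proof.* Let $\mathcal M$ consist of the members of $\mathcal K(B)$ above $C$, except core zigzags of length greater than $|C|$. This set is finite. By Lemma 3.2(1), each excluded zigzag has an end star above $C$. Hence every member of $\mathcal K(B)$ above $C$ is above a member of $\mathcal M$. In particular, $\mathcal M$ is nonempty.

Take a minimal $M\in\mathcal M$. If $M$ is a core tree and $C<M$, then $C$ is below a component of $F(M)$. This component belongs to $\mathcal K(B)$ and is strictly below $M$, contradicting minimality. ∎

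### 3.2 Tame Spaces

**Theorem 3.4.** *Let $V=V(A,B,\mathcal D)$ be tame.*

1. *Every member of $V$ is a join of $A$ and trees from $\mathcal K(B)$.*
2. *For some $m$, the set $V$ ordered by query containment embeds into $(\mathbb N\cup\{\infty\})^m$. In particular, it is well-quasi-ordered.*
3. *As a class of Boolean queries, $V$ has VC dimension at most $m$.*
4. *The first-order theory of $(V,\le)$ is decidable.*

*Proof.* (1) Let $C\not\le A$ be a core component of $X\in V$. By tameness, $C$ is a tree. Take $M$ from Proposition 3.3. If $M$ were cyclic, we would have $C<M$ and so $M\not\le X$. Then $M$ would be a cyclic core component of $X\sqcup M\in V$ that is not below $A$. Hence $M\equiv C$.

(2) Partition the core trees in $\mathcal K(B)$ into descending sequences $M^c_0>M^c_1>\cdots$, for $c=1,\dots,m$. Use one sequence for each family of zigzags that occurs, and a one-element sequence for each remaining tree. For an instance $X$, let $t_c(X)$ be the least $i$ with $M^c_i\le X$, or $\infty$ if there is none. Put $M^c_\infty=\emptyset$ and
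$$X(t)=A\sqcup M^1_{t_1}\sqcup\dots\sqcup M^m_{t_m}.$$
By (1), each $X\in V$ is equivalent to $X(t(X))$. So, for every instance $Y$,
$$X\le Y\iff A\le Y\text{ and }t(X)\ge t(Y).\tag{$*$}$$
This gives the embedding. Well-quasi-ordering follows from Dickson's lemma.

(3) Let $Y$ belong to a shattered set with at least two elements. Some query rejects $Y$ and accepts all the others. Since $Y$ is also accepted by some query, $A\le Y$. By $(*)$, the vector $t(Y)$ strictly exceeds all the other vectors in some coordinate. At most $m$ elements can have this property.

(4) The relation $X(t)\le X(t')$ and the condition $X(t)\in V$ are Boolean combinations of comparisons $M^c_i\le M^d_j$, $M^c_i\le A$ and $M^c_i\le D$.

For $c=d$, the first comparison says $i\ge j$. For two different families of zigzags and finite $j$, Lemma 3.2(1) shows that it holds exactly when $M^c_i$ is below an end star of family $d$. Thus all comparisons other than $i\ge j$ reduce to monotone conditions on a single index, which are thresholds.

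It follows that $V$ is interpretable in $(\mathbb N\cup\{\infty\},\le)$, whose theory is decidable. ∎

### 3.3 Wild Spaces

**Lemma 3.5.** *Let $V=V(A,B,\mathcal D)$ be wild. There are $A_0\in V$ and a connected core $C\le B$ with $C\not\le A_0$ such that the set*
$$J=\{Y\text{ connected}\mid Y\le C,\ Y\not\le A_0\}$$
*has the following properties.*

1. *No $Y\in J$ is below an instance $Y'\le C$ of girth greater than $|Y|$.*
2. *If $Y\in J$ and $Y\not\le U$, then $J$ contains instances $Y'\le Y$ of arbitrarily large girth with $Y'\not\le U$.*
3. *For all $Y_1,Y_2\in J$ and $n$, there is $Y\in J$ above both such that every connected instance below $Y$ with at most $n$ facts is below $Y_1$ or $Y_2$.*

*Proof.* Let $X\in V$ have a cyclic core component $C\not\le A$. Apply Theorem 2.1 to each $D\in\mathcal D$ and take the disjoint union. This gives $X'\le X$ of girth greater than $|C|$ that is below no member of $\mathcal D$. Take $\hat C$ of girth greater than $|C|$ from Lemma 2.2.

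Let $A_0$ be the join of $A$, $X'$, $\hat C$ and all proper subinstances of $C$. Then $A_0\in V$. If $C$ mapped to $X'$ or $\hat C$, its image would be a tree between $C$ and $X$, and hence equivalent to $C$. Since $C$ is a cyclic core, we conclude that $C\not\le A_0$.

For (1), the image of $Y$ in $Y'$ would be a forest below $C$, and hence below $\hat C\le A_0$.

For (2), apply Theorem 2.1 to $Y$ and $U\sqcup A_0$, and keep a component that is not below $U\sqcup A_0$.

For (3), pick a fact $f$ of $C$ of arity at least two. Every homomorphism $Y_i\to C$ covers all facts of $C$, so some fact $f_i$ of $Y_i$ is sent to $f$. Add to $Y_1\sqcup Y_2$ new facts $g_1,\dots,g_{n+1}$ with the relation of $f$. Consecutive facts in the list
$$f_1,g_1,\dots,g_{n+1},f_2$$
share one value, alternately in position 1 and position 2. All other values of the new facts are fresh.

The result $Y$ is connected, and it maps to $C$ by sending every $g_j$ to $f$. A connected subinstance with at most $n$ facts misses some $g_j$, so it folds into $Y_1$ or $Y_2$. ∎

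**Theorem 3.6.** *Every wild space is universal and has infinite VC dimension.*

*Proof.* We construct instances $X_1,X_2,\ldots\le C$, and $Y_S\in J$ for all finite sets $S$ of positive integers, such that
$$Y_S\le X_j\iff j\in S.\tag{$\dagger$}$$

Start with $Y_\emptyset=C$. At stage $n$, use Lemma 3.5(2) to choose $Y_{S\cup\{n\}}\le Y_S$ for every $S\subseteq\{1,\dots,n-1\}$. Require that it is below no $X_j$ with $j<n$ and $j\notin S$, and that its girth exceeds the size of all instances from earlier stages. Let $X_n$ be the join of these new instances.

If $j\in S$, then $Y_S\le Y_{S\cap\{1,\dots,j\}}\le X_j$. If $j\notin S$, then $Y_S\not\le X_j$. This holds by construction when $j<\max S$, and by Lemma 3.5(1) otherwise. So $(\dagger)$ holds.

Let $\preceq$ be a partial order on the positive integers. Put $S(y)=\{z\le y\mid y\preceq z\}$ and
$$\varphi(x)=A_0\sqcup\bigsqcup_{y\le x,\ y\preceq x}\ \prod_{z\in S(y)}X_z\ \in V.$$

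Suppose $x\preceq x'$, and consider the term of $\varphi(x)$ indexed by $y$. If $y\le x'$, it also occurs in $\varphi(x')$. Otherwise $S(x')\subseteq S(y)$, so it is below the term of $\varphi(x')$ indexed by $x'$. Thus $\varphi(x)\le\varphi(x')$.

Conversely, suppose $\varphi(x)\le\varphi(x')$. The connected instance $Y_{S(x)}$ is below $\varphi(x)$ and not below $A_0$. Hence it is below $X_y$ for some $y\preceq x'$. By $(\dagger)$, we have $y\in S(x)$, so $x\preceq y\preceq x'$.

Finally, fix $n$ and let $e_i$ be the join of $A_0$ and all $X_j$ with $j\le n$, $j\ne i$. For $S\subseteq\{1,\dots,n\}$, the query $A_0\sqcup\bigsqcup_{j\in S}Y_{\{j\}}$ holds in $e_i$ exactly when $i\notin S$. So $e_1,\dots,e_n$ are shattered. ∎

**Theorem 3.7.** *The first-order theory of every wild space $(V,\le)$ is many-one equivalent to the theory of $(\mathbb N,+,\cdot)$.*

*Proof.* Membership in $V$ and the order are decidable, which gives one reduction.

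For the other, let $a<b$ be members of $V$. The interval $[a,b]$ lies in $V$. Its join-irreducible elements are the instances $a\sqcup Y$ with $Y\le b$ connected and $Y\not\le a$. Each element of $[a,b]$ is the join of a unique finite antichain of these, namely the maximal ones below it.

In this proof, a *set* is a finite antichain of join-irreducibles other than $b$. First-order formulas with parameters $a,b$ can therefore quantify over sets and express membership in them.

Write $S\perp S'$ if $S$ and $S'$ are disjoint and their union is a set. In this case a set $U$ *codes* a relation $\rho\subseteq S\times S'$ if each member of $U$ is above exactly one member of $S$ and exactly one of $S'$, and this defines a bijection from $U$ to $\rho$. Define:

- $S\sim S'$ if there is $S''$ with $S\perp S''$ and $S'\perp S''$, together with coded bijections from $S$ and from $S'$ to $S''$;
- $\mathrm{Add}(S,S',U)$ if there are $S_1\sim S$ and $S_2\sim S'$ with $S_1\perp S_2$ and $S_1\cup S_2\sim U$;
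- $\mathrm{Mul}(S,S',U)$ if there are $S_1\sim S$ and $S_2\sim S'$ with $S_1\perp S_2$, and some $U'\sim U$ codes $S_1\times S_2$.

For any parameters, these imply $|S|=|S'|$, $|S|+|S'|=|U|$ and $|S|\cdot|S'|=|U|$, respectively.

Call $(a,b)$ *good* if the following first-order conditions hold:

- whenever $s\in S$, $s'\in S'$ and $S\setminus\{s\}\sim S'\setminus\{s'\}$, also $S\sim S'$;
- a one-element set exists, and Add and Mul each have a value on every pair of sets.

By induction on cardinality, the first condition makes $\sim$ equal to equicardinality. So, for a good pair, the sets modulo $\sim$ form the standard model of arithmetic. If a good pair exists, an arithmetical sentence is true exactly when its translation holds for some good pair.

It remains to show that $(A_0,A_0\sqcup C)$ is good. Its join-irreducibles correspond to the members of $J$. Given finitely many members of $J$ strictly below $C$, Lemma 3.5(1,2) supplies another one that is incomparable with all of them. Hence, given any two sets, there are sets of every size that are $\perp$ to both.

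Now let $S\perp S'$ and $\rho\subseteq S\times S'$. Apply Lemma 3.5(3) to each pair in $\rho$, with $n$ at least the size of $C$ and of every member of $S\cup S'$. Each resulting instance is strictly below $C$. Among the members of $S\cup S'$, it is above exactly its own pair. These instances therefore form a set that codes $\rho$. Both conditions follow. ∎

### 3.4 Recognizing Tame and Finite Spaces (Upper and Lower Bounds)

Let $V=V(A,B,\mathcal D)$ be nonempty. If it is tame, then $B\equiv A\sqcup B_0$ for a forest $B_0\subseteq B$. Fix such a forest and put $\mathcal K=\mathcal K(B_0)$.

Let $N$ bound the numbers of facts and of values in each of the following: $A$, $B_0$, the members of $\mathcal D$, the core stars and their frontiers, and the members of $\mathcal K$ other than zigzags.

**Lemma 3.8.** *A tame space is infinite if and only if some member has a core component that is a zigzag of length greater than $2N$ and is not below $A$.*

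*Proof.* Without such a component, Theorem 3.4(1) leaves only finitely many members.

Conversely, let the core of $X\in V$ be $X'\sqcup Z_n$, with $n>2N$ and $Z_n\not\le A$. Put $X_j=A\sqcup X'\sqcup Z_{n+2j}$. By Lemma 3.2(2), an instance with at most $N$ values is above $Z_{n+2j}$ only if it is above $Z_n$. Hence $X_j\in V$.

For the same reason, $Z_{n+2j}$ is not below $A$, a non-zigzag component of $X'$, or an end star of a zigzag component of $X$. In particular, it is a core. If it were below a zigzag component of $X'$, Lemma 3.2(1) would put that component in the family of $Z_n$. This is impossible, since core components are incomparable.

Thus $Z_{n+2j}$ is a core component of $X_j$, and the cores of the $X_j$ have unbounded size. ∎

We test tameness and finiteness in the same way. In the tameness test, a connected instance is *large* if it is cyclic. In the finiteness test, core zigzags of length greater than $2N$ are also large. In both cases we must rule out large core components that are not below $A$.

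For large $M\in\mathcal K$, let $Y_M$ be the join of $A$ and all $K\in\mathcal K$ that are large or satisfy $M\not\le K$. This is equivalent to a finite join, since families of zigzags are descending.

**Proposition 3.9.** *The following are equivalent:*

1. *some member of $V$ has a large core component that is not below $A$;*
2. *$Y_M\in V$ for some large $M\in\mathcal K$ with $M\not\le A$.*

*Proof.* (2 ⇒ 1). Some core component of $Y_M$ is above $M$. It is not below $A$, so it is one of the joined instances $K$. Since $M\le K$, it is large.

(1 ⇒ 2). Let $C$ be such a component of $X\in V$. For each core component $C'\not\le A$ of $X$, choose $K_{C'}\in\mathcal K$ by Proposition 3.3. Then $M=K_C$ is large. If $K_{C'}$ is not large, it is equivalent to $C'$, which differs from $C$. So it is not above $M$. Hence $X\le Y_M\le B$. ∎

**Theorem 3.10.** *Given a collection of Boolean labeled examples, deciding whether its version space is tame is NExpTime-complete. The same holds for deciding whether it is finite. For intervals over a fixed schema, both problems are in NP.*

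The empty space counts as finite and tame.

*Proof.* We give a nondeterministic algorithm for a space $V(A,B,\mathcal D)$. It may accept at once by guessing a homomorphism from $B$ to a member of $\mathcal D$. Otherwise it guesses a forest $B_0\subseteq B$ and a homomorphism $B\to A\sqcup B_0$.

It then computes the set $\mathcal K'$ obtained from $\mathcal K$ by omitting the zigzags longer than $2N+2$. Cores of forests are computable in polynomial time. Frontiers of stars have size polynomial in the schema and are handled by brute force. Proposition 3.1 determines which of the other frontiers are cyclic, and their cores are not needed.

In Proposition 3.9 it suffices to let $M$ and $K$ range over $\mathcal K'$. Indeed, an omitted zigzag $Z'$ is below a zigzag $Z\in\mathcal K'$ of its family with length greater than $2N$.

- In the finiteness test, $Z$ is large. So it occurs in every $Y_M$, and it can replace $Z'$ in the role of $M$.
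- In the tameness test, $|M|\le N$. By Lemma 3.2(1), $M\le Z$ holds exactly when $M\le Z'$.

For each large $M\in\mathcal K'$, the algorithm certifies $M\le A$ or $Y_M\le D$ for some $D\in\mathcal D$. For the latter, it guesses a homomorphism $A\to D$. For each $K\in\mathcal K'$ it then guesses a homomorphism $K\to D$ or, if $K$ is not large, a homomorphism $M\to K$.

For input size $s$ and maximum arity $r$, the running time is $s^{O(r)}$ times a factor exponential in the schema. This is polynomial for a fixed schema. For a version space, $B=\prod E^+$ has exponential size, and the running time is exponential.

For the lower bound, deciding whether a product of given digraphs maps to a given digraph is NExpTime-complete [19, 1]. Take the factors as positive examples and the target as the negative example. Add to every example a disjoint loop in a new binary relation. If the homomorphism exists, no CQ fits. Otherwise the product of the positive examples fits and is cyclic, so the version space is wild. ∎

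### 3.5 Most-General Fitting CQs in the Limit (Undecidability)

A version space is *directed* if every two fitting CQs are contained in a common fitting CQ.

**Proposition 3.11.** *For a nonempty version space $V$, the following are equivalent:*

1. *$V$ is directed;*
2. *$V$ is closed under direct products;*
3. *there are fitting CQs $q_1\subseteq q_2\subseteq\cdots$ such that every fitting CQ is contained in some $q_i$.*

*Proof.* If $X,Y,Z\in V$ and $Z$ is below both $X$ and $Y$, then $Z\le X\times Y\le X$. So (1) implies (2). For (2 ⇒ 3), enumerate $V$ and take the products of initial segments. The implication (3 ⇒ 1) is immediate. ∎

For $E=(\emptyset,\{K\})$, condition (2) says that $K$ is *multiplicative*: $X\times Y\le K$ implies $X\le K$ or $Y\le K$. An instance $K$ has *tree duality* if every $X\not\le K$ is above a tree that is not below $K$.

**Theorem 3.12.** *Over a schema with one binary relation, it is undecidable whether the version space of $(\emptyset,\{K\})$ is directed. This holds even if $K$ is promised to have tree duality.*

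*Proof.* We reduce from the halting problem for deterministic two-counter machines started with empty counters [14]. An instruction either increments a counter, or tests it for zero and decrements it if it is nonzero. We may assume that both counters are unbounded in a non-halting run. For this, include a step counter among the registers in Minsky's simulation, which moves the code of all registers back and forth between the two counters.

We first work with *labeled graphs*. These are finite undirected graphs with a loop and a set of labels at every vertex. Adjacency is written $x\sim y$. Homomorphisms preserve adjacency and labels. In a product, adjacency is coordinatewise and label sets are intersected.

*Step 1: a class of labeled graphs.* For $n\ge1$, the labeled graph $I_n$ consists of a root $r$ and, for $i=1,2$, the two paths
$$r\sim m_i\sim c_{i,0}\sim c_{i,1}\sim\dots\sim c_{i,n},\qquad c_{i,0}\sim m_i'\sim u_i.$$
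Its labels are as follows. There are two further labels, $P_1$ and $P_2$, which occur only at the $u_i$.

| Vertex | Labels |
|---|---|
| $r$ | Root, Obj |
| $m_i$ | Back, $L_i$ |
| $m_i'$ | $L_{3-i}$ |
| $u_i$ | all labels except Root |
| $c_{i,t}$ | Ctr, $H_{i,\,t\bmod3}$, $\mathrm{Zero}_{3-i}$, $H_{3-i,0}$, $H_{3-i,1}$, $H_{3-i,2}$ |
| $c_{i,0}$, in addition | Start, $\mathrm{Zero}_i$ |
| $c_{i,n}$, in addition | Max, $\mathrm{Zero}_i$, $H_{i,0}$, $H_{i,1}$, $H_{i,2}$ |

Sending $c_{i,n+1}$ to $c_{i,n}$ gives a homomorphism $I_{n+1}\to I_n$.

On any labeled graph, define unary predicates Mark, Ret and $\mathrm{Conf}_{q,j}$ as the least ones closed under the following rules. Here $q$ is a state, $q_0$ is the initial state, $j\in\mathbb Z_3^2$, and $e_1,e_2$ are the unit vectors. A vertex *shows* $j$ if it has the labels Ctr, $H_{1,j_1}$ and $H_{2,j_2}$.

1. $\mathrm{Mark}(x)$ holds if $x$ has label $P_1$ or $P_2$.
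2. $\mathrm{Conf}_{q_0,(0,0)}(x)$ holds if $x$ has label Start and, for each $i=1,2$, there are $x\sim y\sim z$ with $L_i(y)$, $\mathrm{Obj}(z)$ and $\mathrm{Mark}(z)$.
3. Suppose $\mathrm{Conf}_{q,j}(x)$.
   - If $q$ increments counter $i$ and moves to $q'$, then $\mathrm{Conf}_{q',j+e_i}(y)$ holds for each $y\sim x$ that shows $j+e_i$.
   - If $q$ tests counter $i$, with successor $q'$ for zero and $q''$ otherwise, then $\mathrm{Conf}_{q',j}(x)$ holds provided $\mathrm{Zero}_i(x)$. Also $\mathrm{Conf}_{q'',j-e_i}(y)$ holds for each $y\sim x$ that shows $j-e_i$.
4. $\mathrm{Ret}(x)$ holds if $x$ has label Max and satisfies some Conf predicate. Ret spreads from a vertex to its neighbors labeled Ctr.
5. $\mathrm{Mark}(z)$ holds if there are $x\sim y\sim z$ with $\mathrm{Ret}(x)$, $\mathrm{Start}(x)$, $\mathrm{Back}(y)$ and $\mathrm{Obj}(z)$.

Call a labeled graph *accepted* if some $I_n$ maps to it with $r$ sent to a vertex satisfying Mark.

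*Step 2: if the machine does not halt, products of accepted graphs are accepted.* Let $G$ and $G'$ be accepted. We may use the same $I_n$ for both, and we denote the images of its vertices by their own names. Then $I_n$ maps diagonally to $G\times G'$. It remains to derive $\mathrm{Mark}(r,r)$.

The map $x\mapsto(x,u_2)$ from $G$ to $G\times G'$ preserves adjacency and all labels except Root. No rule mentions Root, so $\mathrm{Mark}(r,u_2)$ holds. Likewise $\mathrm{Mark}(u_1,r)$ holds. Rule 2 therefore applies at $(c_{1,0},c_{2,0})$, through $(m_1,m_2')$ and $(m_1',m_2)$.

Rule 3 now follows the run of the machine. Coordinate $i$ is at $c_{i,t}$ when counter $i$ has value $t$, until that value first reaches $n$. From then on the coordinate stays at $c_{i,n}$, which has every label that rule 3 can require.

Both counters are unbounded, so we reach $(c_{1,n},c_{2,n})$. Rule 4 carries Ret back to $(c_{1,0},c_{2,0})$. Rule 5 gives $\mathrm{Mark}(r,r)$ through $(m_1,m_2)$.

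*Step 3: if the machine halts, some product of accepted graphs is not accepted.* Choose $n$ such that the counters never exceed $n-2$. Let $G_k$ be $I_n$ with the label $P_k$ added at $r$, for $k=1,2$. Both graphs are accepted by rule 1. The only vertex of $G_1\times G_2$ labeled Root is $(r,r)$.

Suppose $\mathrm{Mark}(r,r)$ has a derivation, and take one of least height. It must end with rule 5, applied to some $x=(c_{i,0},c_{k,0})$. Among the vertices labeled Ctr, the connected component of $x$ is the grid of all $(c_{i,s},c_{k,t})$. Its only vertex labeled Start is $x$. So $\mathrm{Ret}(x)$ was obtained from an application of rule 2 at $x$, followed by rules 3 and 4 inside this grid.

If $i=k$, the premise of rule 2 for $L_i$ requires $\mathrm{Mark}(r,r)$. This contradicts minimality.

If $i\ne k$, the labels at $s,t<n$ give exactly the residues and zero tests of the two counters. By induction, rule 3 derives only configurations of the actual run. None of these lies at a vertex labeled Max, so Ret cannot be derived in the grid.

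*Step 4: passing to digraphs.* We use a standard encoding by oriented paths (cf. [9]). Number the labels $1,\dots,\ell$. For $0\le j\le\ell$, let $\pi_j$ consist of $j+2$ forward edges, one backward edge, and $\ell-j+2$ forward edges.

For a digraph $X$, define a labeled graph $\Gamma(X)$ as follows.

- Its vertices are the values at which a walk of shape $\pi_0$ starts.
- Two vertices are adjacent if they start such walks with a common end.
- A vertex has label $j$ if a walk of shape $\pi_j$ starts there.

These conditions are conjunctive, so $\Gamma(X\times Y)=\Gamma(X)\times\Gamma(Y)$.

Every labeled graph $G$ is of the form $\Gamma(X)$. To build $X$, take the vertices of $G$. For each edge or loop, add a new value and join the endpoints to it by copies of $\pi_0$. For each label $j$ of a vertex, attach a copy of $\pi_j$.

The values of $X$ have levels $0,\dots,\ell+3$, and every edge goes up one level. Only the endpoints of the paths have extreme levels. Hence a walk of shape $\pi_j$ runs through a single path from its start to its end. All paths have the same length, so that path is a copy of $\pi_j$. Thus $\Gamma(X)=G$.

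*Step 5: the negative example.* Acceptance of $\Gamma(X)$ is defined by a monadic Datalog program whose rule bodies are trees. This is clear for rules 1–5. The existence of a map from some $I_n$ is expressed by recursion along its two counter paths.

After introducing auxiliary predicates, each rule mentions either one variable or a single edge between two variables. Acceptance means that a unary predicate Goal is derived somewhere.

Following [6], let the values of $K$ be the sets of predicates that omit Goal and are closed under the one-variable rules. Put an edge from one such set to another if the pair satisfies all edge rules. A homomorphism $X\to K$ is an assignment of predicates that satisfies the rules and avoids Goal. Hence $X\not\le K$ exactly when $\Gamma(X)$ is accepted. Derivations unfold into trees, so $K$ has tree duality.

By Steps 2–4, $K$ is multiplicative if and only if the machine does not halt. ∎

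## 4 The Case of UCQs

We regard a Boolean UCQ as a finite, possibly empty, set of instances. It holds in $Y$ if one of its members is below $Y$.

**Theorem 4.1.** *For every collection of Boolean labeled examples, the fitting UCQs, taken up to equivalence and ordered by containment, form a set that is finite, or infinite and well-quasi-ordered, or universal. It is decidable which case applies.*

*Proof.* A UCQ fits exactly when no positive example is below a negative one, so assume this. Let $W$ be the set of instances that are above no positive example and below no negative example.

Every fitting UCQ is equivalent to $E^+\cup S$ for a finite $S\subseteq W$, and all such UCQs fit. The fitting UCQs are therefore isomorphic to the finitely generated upward closed subsets of $(W,\le)$, ordered by inclusion.

Let $\mathcal F$ be the finite set of forests that are homomorphic images of positive examples. By [17, 8], one can compute a finite set $\mathcal B$ such that an instance is above no member of $\mathcal F$ exactly when it is below a member of $\mathcal B$.

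Put $V_B=V(\emptyset,B,E^-)$ for $B\in\mathcal B$. Then $W\subseteq\bigcup_B V_B$. Conversely, a member of $V_B$ belongs to $W$ if its girth exceeds the size of every positive example.

Suppose all $V_B$ are tame. Their members are then equivalent to forests, so $W=\bigcup_BV_B$. By Theorem 3.4, $W$ is well-quasi-ordered by query containment. By Higman's lemma [10], so are the fitting UCQs. There are finitely many of them exactly when every $V_B$ is finite.

Suppose some $V_B$ is wild. In the proof of Lemma 3.5, choose $X'$ with girth greater than the size of every positive example. By Lemma 3.5(2), choose $Y\in J$ with such girth as well. The instance $Y$ is cyclic, since every forest below $C$ is below $A_0$. Also $Y\not\le X'$.

Hence $V(\emptyset,X'\sqcup Y,E^-)$ is a wild space contained in $W$. By Theorem 3.6, $W$ is universal. The map $X\mapsto E^+\cup\{X\}$ shows that the fitting UCQs are universal too.

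Theorem 3.10 decides between these cases. ∎

## 5 Conclusion

For Boolean CQs, one cyclic fitting query separates two very different situations. Without such a query, the version space is described by finitely many trees and finitely many zigzag lengths. With one, it contains all countable partial orders and interprets arithmetic. The dividing line is decidable, whereas the existence of a most-general fitting CQ in the limit is not.

Our classification does not cover queries with answer variables. For such queries, a homomorphism can send an existential variable to an answer variable, so a connected component can map into a join without mapping into either term. Our arguments rely on the absence of this effect. Whether the dichotomy survives, and whether finiteness remains decidable, are the main questions left open.

## References

1. B. ten Cate and V. Dalmau. The product homomorphism problem and applications. *ICDT*, 2015.
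2. B. ten Cate and V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ACM Trans. Database Syst.* 47(4), 2022.
3. B. ten Cate, V. Dalmau, M. Funk and C. Lutz. Extremal fitting problems for conjunctive queries. *PODS*, 2023. Full version: arXiv:2206.05080.
4. S. S. Das, M. Mühlenthaler, S. Sen and T. Suzan. On multiplicativity of directed graphs. arXiv:2607.12506, 2026.
5. M. El-Zahar and N. Sauer. The chromatic number of the product of two 4-chromatic graphs is 4. *Combinatorica* 5, 1985.
6. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.
7. J. Fiala, J. Hubička, Y. Long and J. Nešetřil. Fractal property of the graph homomorphism order. *European J. Combin.* 66, 2017.
8. J. Foniok, J. Nešetřil and C. Tardif. Generalised dualities and maximal finite antichains in the homomorphism order of relational structures. *European J. Combin.* 29(4), 2008.
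9. P. Hell, J. Nešetřil and X. Zhu. Complexity of tree homomorphisms. *Discrete Appl. Math.* 70, 1996.
10. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
11. J. Hubička, J. Nešetřil and P. Oviedo. Density and fractal property of the class of oriented trees. *EuroComb*, 2019.
12. J. Hubička, J. Nešetřil, P. Oviedo and O. Serra. On the homomorphism order of oriented paths and trees. *EuroComb*, 2021.
13. O. V. Kudinov and V. L. Selivanov. Undecidability in the homomorphic quasiorder of finite labelled forests. *J. Logic Comput.* 17(6), 2007.
14. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. T. M. Mitchell. *Machine Learning.* McGraw-Hill, 1997.
16. J. Nešetřil and V. Rödl. Chromatically optimal rigid graphs. *J. Combin. Theory Ser. B* 46(2), 1989.
17. J. Nešetřil and C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). *J. Combin. Theory Ser. B* 80(1), 2000.
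18. T. A. Slaman and W. H. Woodin. Definability in the Turing degrees. *Illinois J. Math.* 30(2), 1986.
19. R. Willard. Testing expressibility is hard. *CP*, 2010.
20. X. Zhu. A survey on Hedetniemi's conjecture. arXiv:2502.16078, 2025.
21. S. Poljak and V. Rödl. On the arc-chromatic number of a digraph. *J. Combin. Theory Ser. B* 31(2), 1981.
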